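\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{cite}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dC}{\partial_{\theta_{k}}C}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\bf A SHORT PROOF OF THE TRAINABILITY TRANSITIONS\\[1mm]
FOR COHERENT LIGHT IN LINEAR OPTICAL MODULES}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Volkoff found that the gradient of the coherent state compiling cost of a random $m$ mode linear optical circuit is exponentially small when the total intensity is linear in $m$ or exponentially small, but not at the sublinear intensities in between. We give a short proof that uses no special functions or asymptotic expansions. The divergence theorem turns the gradient variance into the average of an exponential over a ball. Jensen's inequality and the volume of a smaller ball then give both transitions. The variance formula is exact, applies to generators acting on only a few modes, and corrects the lower endpoint of the interval in the original analysis. We also recover the extensions to heterodyne detection and attenuation, and the exact decay rate at linear intensity.
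\end{abstract}

\section{Introduction}\label{sec:intro}

Randomly initialized circuits on many qubits often have barren plateau landscapes (BPL), on which the gradient of the cost function is too small to guide an optimizer \cite{mcclean,cerezo}. In optics there is a further control parameter, the intensity of the light. Volkoff \cite{volkoff} studied coherent states of total intensity $E$ in a random $m$ mode linear optical circuit. The main result of that work is a pair of transitions: the compiling cost exhibits BPL if $E$ vanishes exponentially, avoids BPL if $E\sim am^{r}$ with $a>0$ and $r<1$, and exhibits BPL again if $E\sim am$. This dependence on energy has since been used in continuous variable compiling and learning \cite{vhs,vs}, and energy-dependent BPL have been found for other bosonic circuits \cite{zz}. For inputs of fixed photon number, recent analyses proceed through the representation theory of the unitary group \cite{makarovskiy,monbroussou}. The only earlier derivation of the two coherent state transitions that we know is the one in \cite{volkoff}.

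We first fix the criterion. For a cost function $C(\theta)$ and a random initialization, write $V=\Ex\big((\dC)^{2}\big)$. We say that
\begin{equation}
\begin{aligned}
&C\text{ exhibits BPL} &&\text{if } V=\mathcal{O}(b^{m})\text{ for some }0<b<1,\\
&C\text{ avoids BPL} &&\text{if } V\ge e^{-o(m)}.
\end{aligned}
\label{eqn:def}
\end{equation}
In the first case, Chebyshev's inequality gives
\begin{equation}
P\big(|\dC|\ge\epsilon\big)\le V/\epsilon^{2}=\mathcal{O}(b^{m})
\label{eqn:cheby}
\end{equation}
for each fixed $\epsilon>0$. The formal definition in \cite{volkoff} is this tail bound, but (\ref{eqn:def}) is the test applied there, in Appendix A, to decide both presence and absence of BPL. The distinction matters for absence, because at fixed $\epsilon$ the tail is exponentially small at every intensity when the generator is bounded. We prove this in Appendix \ref{sec:appB}, where we also show that the transitions hold for the typical size of the gradient.

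The derivation in \cite{volkoff} expands the squared gradient in an adapted basis, integrates in hyperspherical coordinates, and identifies a modified Bessel function whose order grows with $m$. The transitions are then extracted using uniform large order asymptotics, Stirling's formula, and small argument asymptotics. In this work we replace these steps by one observation. The gradient is the product of a linear function and an exponential, and skew-symmetry of the generator makes these two factors vary in \emph{perpendicular} directions. One integration by parts therefore removes the linear factor from the variance, and what remains can be bounded without being evaluated.

The tools are classical. Passing from a sphere to a ball by the divergence theorem is the spherical form of Stein's identity, familiar in statistics \cite{stein,bs}. Estimating a cap by enclosing it in a smaller ball is a standard device of convex geometry; see the proof of Lemma 2.2 in \cite{ball}. The complete proof of the transitions is in Sec.~\ref{sec:gen} and uses neither the example in Sec.~\ref{sec:toy} nor the appendices. Appendix \ref{sec:appA} recovers the finer quantitative statements of \cite{volkoff}. It also shows that the lower endpoint in Proposition 1 of that work is false as stated, and becomes true after multiplication by $m/(m+2E)$.

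We use the conventions of \cite{volkoff}. A coherent state $\ket{\vec u}$ is labeled by its row vector $\vec u\in\mathbb{R}^{2m}$ of mean quadratures. Its intensity is $\Vert\vec u\Vert^{2}/2$, and
\begin{equation}
|\braket{\vec n|\vec u}|^{2}=e^{-\frac12\Vert\vec n-\vec u\Vert^{2}}.
\label{eqn:overlap}
\end{equation}
A linear optical unitary maps $\ket{\vec u}$ to $\ket{\vec uT}$, with $T$ an orthogonal matrix. For a matrix, $\Vert\cdot\Vert_{F}$ is the Frobenius norm and $\Vert\cdot\Vert$ is the operator norm.

\section{From the circle to the disk: basic example}\label{sec:toy}

The mechanism can be seen for one mode and one phase shifter with a uniformly random angle $\theta$. The infidelity between input and output is $C(\theta)=1-e^{-2E(1-\cos\theta)}$. Substituting $s=\cos\theta$ gives
\begin{equation}
V=\frac{4E^{2}}{\pi}\int_{0}^{\pi}\sin^{2}\theta\;e^{-4E(1-\cos\theta)}\,d\theta
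=2E^{2}\int_{-1}^{1}\frac{2\sqrt{1-s^{2}}}{\pi}\,e^{-4E(1-s)}\,ds .
\end{equation}
Since $2\sqrt{1-s^{2}}$ is the length of a chord, the last integral is the average of $e^{-4E(1-w_{1})}$ over the points $(w_{1},w_{2})$ of the unit disk. Thus the factor $\sin^{2}\theta$ converts an average over the circle into an average over its interior. The same happens for any number of modes and any generator.

\section{Intensity transitions for compiling and detection}\label{sec:gen}

Cut the circuit $U(\theta)$ just before the gate whose parameter $\theta_{k}$ is being trained. The two parts act on phase space by orthogonal matrices $O_{-}$ and $O_{+}$, so that $U(\theta)\ket{\vec u}=\ket{\vec uO_{-}O_{+}}$ and $\partial_{\theta_{k}}O_{+}=D_{k}O_{+}$. Here $D_{k}$ is the real skew-symmetric generator of the gate. As in \cite{volkoff}, the matrices $O_{\pm}$ are independent and Haar distributed on $O(2m)$. For an input of intensity $E>0$, the column vectors
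\[
x=O_{-}^{T}\vec u^{\,T}/\sqrt{2E},\qquad z=O_{+}\vec u^{\,T}/\sqrt{2E}
\]
are then independent and uniform on the unit sphere of $\mathbb{R}^{2m}$. We use nothing else about $O_{\pm}$. The results therefore hold equally for Haar measure on the group of passive interferometers, $O(2m)\cap Sp(2m,\mathbb{R})\cong\mathcal{U}(m)$, which is also transitive on the sphere.

By (\ref{eqn:overlap}), the compiling cost and its derivative are
\begin{align}
C&=1-|\bra{\vec u}U(\theta)\ket{\vec u}|^{2}=1-e^{-2E(1-x\cdot z)},\label{eqn:cost}\\
\dC&=-2E\,(x\cdot D_{k}z)\,e^{-2E(1-x\cdot z)}.\label{eqn:grad}
\end{align}
Let $w$ be uniform in the unit \emph{ball} of $\mathbb{R}^{2m}$, and define
\begin{equation}
F_{m}(E)=\Ex_{w}\big(e^{-4E(1-w_{1})}\big).
\end{equation}

\begin{proposition}\label{prop:one}
For every $m\ge1$, $E>0$ and skew-symmetric $D_{k}$, one has $\Ex_{O_{-}}(\dC)=0$ and
\begin{equation}
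V=\frac{E^{2}\Vert D_{k}\Vert_{F}^{2}}{m^{2}}\,F_{m}(E),
\label{eqn:exact}
\end{equation}
where
\begin{equation}
e^{-4E}\le F_{m}(E)\le\min\big\{1,\;e^{-2E}+(3/4)^{m}\big\}.
\label{eqn:bounds}
\end{equation}
\end{proposition}

\begin{proof}
Fix $z$ and put $v=D_{k}z$. The area of the unit sphere is $2m$ times the volume of the unit ball. For a smooth function $h$, the divergence theorem applied to the vector field $hv$ therefore reads
\begin{equation}
\Ex_{x}\big((x\cdot v)\,h(x)\big)=\frac{1}{2m}\,\Ex_{w}\big(v\cdot\nabla h(w)\big).
\label{eqn:div}
\end{equation}
Skew-symmetry gives $v\cdot z=0$, so any function of $x\cdot z$ is constant in the direction $v$. Taking $h(x)=e^{-2E(1-x\cdot z)}$ shows that (\ref{eqn:grad}) has mean zero. Taking $h(x)=(x\cdot v)e^{-4E(1-x\cdot z)}$ gives
\[
\Ex_{x}\big((\dC)^{2}\big)=\frac{4E^{2}\Vert v\Vert^{2}}{2m}\,\Ex_{w}\big(e^{-4E(1-w\cdot z)}\big)=\frac{2E^{2}\Vert D_{k}z\Vert^{2}}{m}\,F_{m}(E),
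\]
by rotation invariance of the ball. Since $\Ex(zz^{T})=\mathbb{I}/(2m)$, the mean of $\Vert D_{k}z\Vert^{2}$ is $\Vert D_{k}\Vert_{F}^{2}/(2m)$. This proves (\ref{eqn:exact}).

The lower bound in (\ref{eqn:bounds}) is Jensen's inequality with $\Ex(w_{1})=0$. For the upper bound, $e^{-4E(1-w_{1})}$ is at most $1$ on the whole ball, and at most $e^{-2E}$ outside the cap $w_{1}\ge\frac12$. With $e_{1}$ the first coordinate vector, every point of this cap satisfies
\[
\Vert w-\tfrac12e_{1}\Vert^{2}=\Vert w\Vert^{2}-w_{1}+\tfrac14\le\tfrac34 .
\]
The cap thus lies in a ball of radius $\sqrt{3/4}$ in $\mathbb{R}^{2m}$, and has probability at most $(3/4)^{m}$.
\end{proof}

The main result can now be read off. Rescaling $\theta_{k}$ rescales the gradient, so some normalization of $D_{k}$ is necessary, and one is implicit in \cite{volkoff}. We assume only that $\log\Vert D_{k}\Vert_{F}=o(m)$. This allows a single phase shifter, a single beamsplitter, or a full layer of them.

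\begin{proposition}[The transitions of \cite{volkoff}]\label{prop:two}
Let $\log\Vert D_{k}\Vert_{F}=o(m)$, and let the intensity $E$ depend on $m$.
\begin{enumerate}
\item[\textup{(i)}] If $E$ vanishes exponentially with $m$, then $C$ exhibits BPL.
\item[\textup{(ii)}] If $E=o(m)$ and $E\ge e^{-o(m)}$, then $C$ avoids BPL. This includes $E\sim am^{r}$ for all $a>0$ and $r<1$.
\item[\textup{(iii)}] If $cm\le E\le e^{o(m)}$ for some $c>0$ and all large $m$, then $C$ exhibits BPL. This includes $E\sim am^{r}$ for all $a>0$ and $r\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
By (\ref{eqn:exact}), $V=e^{o(m)}E^{2}F_{m}(E)$. In case (i), use $F_{m}(E)\le1$. In the other two cases $\log E=o(m)$, so $V=e^{o(m)}F_{m}(E)$. Then (\ref{eqn:bounds}) gives $F_{m}(E)\ge e^{-4E}=e^{-o(m)}$ in case (ii), and $F_{m}(E)\le e^{-2cm}+(3/4)^{m}$ in case (iii).
\end{proof}

The extensions to detection and noise need no new integral. A heterodyne outcome $\vec n$ defines the cost $1-|\bra{\vec n}U(\theta)\ket{\vec u}|^{2}$. Let $\vec u$ and $\vec n$ have intensities $E_{0},E_{1}>0$, and take $x$ and $z$ to be the unit vectors along $O_{-}^{T}\vec u^{\,T}$ and $O_{+}\vec n^{\,T}$. Then
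\[
\tfrac12\Vert\vec n-\vec uO_{-}O_{+}\Vert^{2}=\big(\sqrt{E_{0}}-\sqrt{E_{1}}\big)^{2}+2\sqrt{E_{0}E_{1}}\,(1-x\cdot z).
\]
The gradient is therefore a constant multiple of (\ref{eqn:grad}) with $E=\sqrt{E_{0}E_{1}}$, and
\begin{equation}
V=\frac{E_{0}E_{1}\Vert D_{k}\Vert_{F}^{2}}{m^{2}}\,e^{-2(\sqrt{E_{0}}-\sqrt{E_{1}})^{2}}F_{m}\big(\sqrt{E_{0}E_{1}}\big)
\ge\frac{E_{0}E_{1}\Vert D_{k}\Vert_{F}^{2}}{m^{2}}\,e^{-2(E_{0}+E_{1})}.
\label{eqn:het}
\end{equation}
Hence BPL is avoided whenever $E_{0}$ and $E_{1}$ both lie in regime (ii). For homodyne detection and photon counting, Ref.~\cite{volkoff} replaces the cost by one with a coherent target state. Equation (\ref{eqn:het}) covers those replacement costs, and we make no claim about the costs before replacement.

Finally, suppose the compiling circuit is interleaved with $L$ quantum-limited attenuators $\ket{\vec u}\mapsto\ket{\kappa\vec u}$, with $0<\kappa<1$ fixed. These commute with the linear optical layers, so (\ref{eqn:het}) applies with intensities $\kappa^{2L}E$ and $E$. If $E$ is in regime (ii) and $L=o(m)$, then $\kappa^{2L}E$ is also in regime (ii), and BPL is avoided.

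\section{Discussion}

The two transitions come from different factors of (\ref{eqn:exact}). At low intensity the prefactor $E^{2}$ is small, because all accessible states are close to the vacuum. At linear intensity $F_{m}(E)$ is small, because its integrand is exponentially small outside a cap of exponentially small relative volume. The generator enters only through its Frobenius norm. By comparison, the lower endpoint in \cite{volkoff} involves the smallest column norm, which in the mode basis is zero for any gate that leaves a mode untouched.

Avoiding BPL in the sense of (\ref{eqn:def}) is weaker than having an inverse polynomial variance. By (\ref{eqn:sub}) below, $F_{m}(E)=e^{-4E(1+o(1))}$ throughout the sublinear regime, so there $F_{m}(E)$ is at least inverse polynomial exactly when $E=\mathcal{O}(\log m)$. We have not revisited the result of \cite{volkoff} on quadratic Hamiltonians, which is independent of the transitions.

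\appendix

\section{Closed form and exact rates}\label{sec:appA}

This appendix compares (\ref{eqn:exact}) with the formulas of \cite{volkoff}. For an integer $\nu\ge0$, the standard series and integral for the modified Bessel function (9.6.10 and 9.6.18 of \cite{as}) state that
\begin{equation}
S_{\nu}(E):=\frac{\nu!\,I_{\nu}(4E)}{(2E)^{\nu}}
=\sum_{j\ge0}\frac{\nu!\,(2E)^{2j}}{j!\,(\nu+j)!}
=\frac{\int_{-1}^{1}(1-s^{2})^{\nu-1/2}e^{4Es}\,ds}{\int_{-1}^{1}(1-s^{2})^{\nu-1/2}\,ds}.
\label{eqn:S}
\end{equation}
The slice $w_{1}=s$ of the ball has volume proportional to $(1-s^{2})^{m-1/2}$, so $F_{m}=e^{-4E}S_{m}$.

\medskip\noindent\textit{The variance interval.}
Proposition 1 of \cite{volkoff} asserts that $V\in K[\xi_{\min},\xi_{\max}]$. Here $\xi_{\min}$ and $\xi_{\max}$ are the extreme squared column norms of $D_{k}$ in an orthonormal basis, and
\[
K=\frac{e^{-4E}\Gamma(m)I_{m-1}(4E)}{2m(2E)^{m-3}}=\frac{2E^{2}}{m}\,e^{-4E}S_{m-1}.
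\]
The mean squared column norm $\bar\xi=\Vert D_{k}\Vert_{F}^{2}/(2m)$ lies in $[\xi_{\min},\xi_{\max}]$ for every such basis, and (\ref{eqn:exact}) says that $V=K\bar\xi\,S_{m}/S_{m-1}$. The series in (\ref{eqn:S}) gives $S_{m-1}=S_{m}+\frac{E}{2m}S_{m}'$ and $S_{m}'>0$, and the integral gives $S_{m}'\le4S_{m}$. Thus $1<S_{m-1}/S_{m}\le1+2E/m$, and for $D_{k}\neq0$,
\begin{equation}
\frac{m}{m+2E}\,K\xi_{\min}\le V<K\xi_{\max}.
\label{eqn:interval}
\end{equation}
This confirms the upper endpoint. It confirms the lower endpoint up to a factor that tends to $1$ for $E=o(m)$ and to $1/(1+2a)$ for $E\sim am$.

Some correction is necessary. For a common phase shift of all modes, $D_{k}$ is orthogonal, so $\xi_{\min}=\xi_{\max}=1$ in every orthonormal basis. The original interval is then the single point $K$, whereas $V<K$. The discrepancy arises because the adapted basis in \cite{volkoff} depends on $O_{+}$ but is held fixed in the average over $O_{+}$.

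\medskip\noindent\textit{Sublinear intensity.}
Keeping two terms of the series, or using $m!/(m+j)!\le(m+1)^{-j}$ in every term, gives
\begin{equation}
1+\frac{4E^{2}}{m+1}\le e^{4E}F_{m}(E)\le\exp\Big(\frac{4E^{2}}{m+1}\Big).
\label{eqn:sub}
\end{equation}
So $F_{m}(E)=e^{-4E(1+o(1))}$ whenever $E=o(m)$. The sharper relation $F_{m}(E)\sim e^{-4E}$, which corresponds to the small argument approximation in \cite{volkoff}, holds if and only if $E=o(\sqrt m)$.

\medskip\noindent\textit{Linear intensity.}
Let $E\sim am$ with $a>0$, and let $\log\Vert D_{k}\Vert_{F}=o(m)$. Since $0\le1-w_{1}\le2$, replacing $E$ by $am$ changes $F_{m}$ by a factor $e^{o(m)}$. Put $\phi_{a}(s)=(1-s^{2})e^{-4a(1-s)}$. By (\ref{eqn:S}), $F_{m}(am)^{1/m}$ is the ratio of the $L^{m}$ norms of $\phi_{a}$ and $\phi_{0}$ for the finite measure $ds/\sqrt{1-s^{2}}$ on $[-1,1]$. These norms converge to the respective maxima, and $\max\phi_{0}=1$. With $\sigma=\sqrt{1+16a^{2}}$, the maximum of $\phi_{a}$ is at $s=(\sigma-1)/(4a)$, so
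\begin{equation}
\lim_{m\to\infty}V^{1/m}=\frac{2}{1+\sigma}\,e^{-(4a+1-\sigma)}.
\end{equation}
This is the rate obtained from uniform Bessel asymptotics in Appendix A of \cite{volkoff}.

\section{Tail probabilities of the gradient}\label{sec:appB}

Let $D_{k}\ne0$. We first show that a fixed threshold $\epsilon$ cannot detect the transitions. We use the cap estimate $P(x_{1}\ge s)\le e^{-ms^{2}}$, valid for $s\ge0$ and $x$ uniform on the unit sphere of $\mathbb{R}^{2m}$ (Lemma 2.2 of \cite{ball}). If $x\cdot z\le\frac12$, then (\ref{eqn:grad}) and $2Ee^{-E}<1$ give $|\dC|\le|x\cdot D_{k}z|$. Conditioning on $z$, we obtain for every $E>0$
\begin{equation}
P\big(|\dC|\ge\epsilon\big)\le e^{-m/4}+2e^{-m\epsilon^{2}/\Vert D_{k}\Vert^{2}}.
\end{equation}
For bounded $\Vert D_{k}\Vert$ this is exponentially small at all intensities. Absence of BPL therefore cannot mean failure of the tail bound at fixed $\epsilon$.

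Thresholds that shrink with $m$ do separate the regimes of Proposition \ref{prop:two}. In regimes (i) and (iii), $V=\mathcal{O}(b^{m})$, and Chebyshev's inequality gives $|\dC|<b^{m/4}$ with probability $1-\mathcal{O}(b^{m/2})$.

For regime (ii), let $m\ge2$. The density of $x_{1}$ is proportional to $(1-s^{2})^{m-3/2}$, which lies between $(1-|s|)^{m-1}$ and $1$. The density is thus at most $m/2$, and $P(|x_{1}|<m^{-2})\le1/m$. If $q$ is a unit right singular vector of $D_{k}$ for its largest singular value, then $\Vert D_{k}z\Vert\ge\Vert D_{k}\Vert\,|q\cdot z|$. Apply the bound on $x_{1}$ first to $q\cdot z$ and then, given $z$, to the component of $x$ along $D_{k}z$. This shows that $|x\cdot D_{k}z|\ge m^{-4}\Vert D_{k}\Vert$ with probability at least $1-2/m$. Since $x\cdot z\ge-1$, (\ref{eqn:grad}) yields
\begin{equation}
P\Big(|\dC|\ge\frac{2Ee^{-4E}\Vert D_{k}\Vert}{m^{4}}\Big)\ge1-\frac{2}{m}.
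\end{equation}
In regime (ii) this threshold is at least $e^{-o(m)}$, because $\Vert D_{k}\Vert\ge\Vert D_{k}\Vert_{F}/\sqrt{2m}$. Hence $|\dC|\ge e^{-o(m)}$ with probability tending to one, and in particular $\Ex|\dC|\ge e^{-o(m)}$.

\end{document}
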